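\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[On unique solvability of QCQP problems in Hilbert spaces]
{On unique solvability of possibly nonconvex QCQP problems in Hilbert spaces}
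\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the quadratically constrained quadratic programming (QCQP) problems in a real Hilbert space that have exactly one solution for every choice of the linear term of the objective. The feasible set has to be convex, and the objective has to be strictly convex on it. No compactness, weak closedness or constraint qualification is assumed. The proof shows that the closed convex envelope of such a problem is described by finitely many Lagrange multipliers at its regular points, and then follows a segment on which the envelope is affine. As an application, every Chebyshev set defined by finitely many quadratic inequalities is convex, and every set so defined that has unique farthest points is a singleton.
\end{abstract}
\maketitle

\section{Introduction}

This paper decides whether a nonconvex QCQP problem in a Hilbert space can be uniquely solvable for all linear perturbations of its objective.

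Let $H$ be a real Hilbert space, not necessarily separable, and let
\[
f_k(x):=\ip{x}{A_kx}+2\ip{b_k}{x}+c_k,\qquad k=0,\dots,m,
\]
with bounded self-adjoint operators $A_k$, vectors $b_k\in H$ and numbers $c_k\in\R$. We write $J:=f_0$ and consider, for $z\in H$, the problem
\begin{equation}
\label{QCQP}\tag{QCQP$_z$}
\begin{split}
&\text{Minimize}\ \ J(x)-\ip{z}{x}\\
&\text{s.t.}\ \ x\in C:=\{x\in H\ |\ f_k(x)\le0,\ k=1,\dots,m\}.
\end{split}
\end{equation}
An equality constraint counts as two inequalities.

Bednarczuk and Bruccola \cite{BB} give conditions under which the global minimizers of such a problem are exactly its KKT points with convex Lagrangian. They assume that a minimizer exists. For constraints whose Hessians are multiples of the identity, they single out the squared distance to a point as an objective that secures existence on a nonconvex feasible set. With general Hessians a nearest point may fail to exist, and when it exists it may fail to be unique. This suggests asking which problems escape both failures.

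\begin{assumption}\label{U}
For every $z\in H$, problem \eqref{QCQP} has exactly one solution, denoted by $P(z)$.
\end{assumption}

Our main result, Theorem \ref{main}, is that only convex problems do: Assumption \ref{U} forces $C$ to be convex and $J$ to be strictly convex on $C$.

For $J(x)=\|x\|^2$, Assumption \ref{U} says that $C$ is a \emph{Chebyshev set}, i.e. every point of $H$ has exactly one nearest point in $C$. In finite dimensions such sets are convex by the theorem of Bunt and Motzkin. In Hilbert spaces they are known to be convex if they are weakly closed \cite{Klee}, if they are approximatively compact \cite{ES}, or if the metric projection is continuous \cite{Asp69}. Weaker continuity hypotheses of this kind are surveyed in \cite{BV}. For $J(x)=-\|x\|^2$ one obtains the companion problem on farthest points, see \cite{Klee,HU}. For general objectives, unique solvability of the perturbed problems implies convexity when the objective, extended by $+\infty$, is weakly lower semicontinuous, see \cite{VH}. Some hypothesis is needed, since the recent preprint \cite{NC} constructs nonconvex Chebyshev sets in real Hilbert spaces, including $\ell^2$.

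The feasible set of a QCQP problem need not satisfy the hypotheses just listed. Already with one constraint it can be nonconvex although no point has two nearest points in it (Example \ref{ex:unique}). We replace compactness and continuity by the algebraic form of the constraints. It is essential that their number is finite (Remark \ref{rem:countable}).

Existence of solutions of quadratic problems in Hilbert spaces is studied in \cite{DT} for convex constraints. The closest work we know on the QCQP side is \cite{GMM}, which characterizes solvability for all data in a suitable set when there is a single quadratic constraint. We know of no earlier treatment of the question above for an arbitrary finite number of indefinite constraints.

Two of our tools are borrowed. The first is to change the values of quadratic functionals by adding a vector orthogonal to finitely many given ones. This is the mechanism of the convexity theorem in \cite{BB}, and in an asymptotic form it is used in \cite{Yak,Mat}. The second is the convexity of the joint essential numerical range \cite{LP}. The main new argument is the proof of Proposition \ref{prop:main}.

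Section 2 collects the preliminaries. In Section 3 we describe the closed convex envelope of a uniquely solvable problem and its subgradients. Section 4 contains the characterization, its consequences for nearest and farthest points, and examples.

\section{Preliminaries}

We write $I$ for the identity operator and $\wto$ for weak convergence. If $\cT$ is a space of linear maps and $X$ is a set of vectors, then $\cT X$ is the linear span of all $Tx$ with $T\in\cT$, $x\in X$. For a function $h$ on $H$, we abbreviate $h-\ip{z}{\cdot}$ to $h-z$. The conjugate of $h$ is $h^*(z):=-\inf(h-z)$.

\subsection{Convex functions, range inclusion, separating vectors}

We use standard convex analysis as in \cite{BC,Roc}. In particular, a finite lower semicontinuous convex function on $H$ is continuous and has a locally bounded subdifferential. Let $G$ be a proper convex function. If $L\le G$ is differentiable and $L(x)=G(x)$, then $\nabla L(x)\in\partial G(x)$. If $G$ is finite and affine on a segment, then $\partial G$ is the same at all points of the open segment.

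\begin{theorem}[\cite{Asp68,AR}]\label{th:asplund}
Let $h:H\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with $h^*$ finite on $H$. Then $h^*$ is Fr\'echet differentiable at a dense set of points $z$. For each such $z$, the function $h-z$ has a minimizer to which all its minimizing sequences converge in norm.
\end{theorem}

\begin{theorem}[\cite{Dou}]\label{th:douglas}
Let $T_1,T_2$ be bounded operators from Hilbert spaces into $H$. If the range of $T_1$ is contained in the range of $T_2$, then there is $c>0$ such that $\|T_1^*u\|\le c\|T_2^*u\|$ for all $u\in H$.
\end{theorem}

Let $\cT$ be a finite-dimensional space of linear maps from a real vector space $U$ to another one. A vector $u\in U$ is \emph{separating} for $\cT$ if $Tu\ne0$ for all $T\in\cT\setminus\{0\}$. Part (ii) below goes back to Amitsur \cite{Ami}.

\begin{lemma}\label{lem:sep}
\begin{enumerate}
\item[(i)] In a finite-dimensional subspace of $U$, the non-separating vectors form the zero set of a polynomial. In particular, a line through a separating vector contains only finitely many non-separating ones.
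\item[(ii)] If every nonzero $T\in\cT$ has infinite rank, then a separating vector exists.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a finite-dimensional $U_0\subset U$, put an inner product on $\cT U_0$. The polynomial is the Gram determinant of the images of $u$ under a basis of $\cT$.

(ii) Choose $u$ with $\dim\cT u$ maximal, and let $T_1u,\dots,T_ru$ be a basis of $\cT u$. Suppose that $T_0u=0$ and $T_0\ne0$. Take $v$ with $T_0v\notin\cT u$. For small $\varepsilon\ne0$ the vectors $T_0v$ and $T_i(u+\varepsilon v)$, $i=1,\dots,r$, are linearly independent. They lie in $\cT(u+\varepsilon v)$, a contradiction.
\end{proof}

\subsection{Regular points and weakly null sequences}\label{sec:reg}

In this subsection $\dim H=\infty$. In the span of $I,A_0,\dots,A_m$, fix a linear complement $\cL\ni I$ of the subspace of finite rank operators. Let $B_k\in\cL$ be such that $A_k-B_k$ has finite rank. Fix a finite-dimensional subspace $E\subset H$ containing all the $b_k$ and the ranges of all the $A_k-B_k$. Let $\pi$ be the orthogonal projection onto $E$. Define $q:H\to\cL^*$ and $F:H\to E\times\cL^*$ by
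\[
q(x)(B):=\ip{x}{Bx},\qquad F(x):=(\pi x,q(x)).
\]
The difference $f_k(x)-q(x)(B_k)$ depends only on $\pi x$. Hence, for $\xi\in\cL^*$,
\begin{equation}\label{eq:shift}
F(y)=F(x)+(0,\xi)\quad\Longrightarrow\quad f_k(y)=f_k(x)+\xi(B_k),\quad k=0,\dots,m.
\end{equation}

\begin{definition}
A point $x\in H$ is \emph{regular} if $Bx\notin E$ for all $B\in\cL\setminus\{0\}$.
\end{definition}

The adjoint of $DF(x)$ is $(\alpha,B)\mapsto\alpha+2Bx$, so $x$ is regular if and only if $DF(x)$ is onto. The regular points form an open set. They are the separating vectors of $\cL$, viewed as a space of maps $H\to H/E$, so they exist by Lemma \ref{lem:sep}.

\begin{lemma}\label{lem:chart}
Let $x$ be regular, $X:=E+\cL x$ and $M:=(\cL X)^\perp$. There is a smooth map $\sigma$ from a neighbourhood of $F(x)$ into $X$ such that $\sigma(F(x))=x$ and
\begin{equation}\label{eq:chart}
F(\sigma(\eta)+u)=\eta+(0,q(u))\qquad\text{for all }u\in M.
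\end{equation}
All the points $\sigma(\eta)+u$ are regular.
\end{lemma}

\begin{proof}
The space $X$ contains $x$ and is the range of $DF(x)^*$. Thus $DF(x)|_X$ is an isomorphism, and we let $\sigma$ be a local inverse of $F|_X$. Since $E\subset X\subset\cL X$, we have $F(y+u)=F(y)+(0,q(u))$ for $y\in X$ and $u\in M$. This gives \eqref{eq:chart}. Differentiating \eqref{eq:chart} in $\eta$ shows that $DF(\sigma(\eta)+u)$ is onto.
\end{proof}

The cone generated by the joint essential numerical range of $\cL$, and its dual cone, are
\begin{align*}
W&:=\{w\in\cL^*\ |\ q(u_n)\to w\text{ for some sequence }u_n\wto0\},\\
W^+&:=\{B\in\cL\ |\ w(B)\ge0\text{ for all }w\in W\}.
\end{align*}
For $w\in W$ we have $|w(B)|\le\|B\|\,w(I)$. Hence $w(I)>0$ if $w\ne0$, and $I\in\inte W^+$. The next facts are well known (compare \cite{LP}); we include the proofs for real spaces.

\begin{lemma}\label{lem:W}
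\begin{enumerate}
\item[(i)] $W$ is a closed convex cone.
\item[(ii)] If $B\in W^+$, $u_n\wto0$ and $\ip{u_n}{Bu_n}\to0$, then $\|Bu_n\|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We claim that $W=\bigcap_M\overline{q(M)}$, where $M$ ranges over the closed subspaces of finite codimension. For one inclusion, project $u_n$ onto $M$; this changes $u_n$ by a norm null sequence. For the other, choose pairwise orthogonal $u_n$ with $q(u_n)\to w$. They are bounded because $I\in\cL$, hence weakly null. So $W$ is a closed cone. It is stable under addition, since $q(u+u')=q(u)+q(u')$ for $u\in M$ and $u'\in M\cap(\cL u)^\perp$.

(ii) Take $\lambda>0$ with $\lambda\|B\|\le1$ and put $v_n:=u_n-\lambda Bu_n\wto0$. Then $\liminf\ip{v_n}{Bv_n}\ge0$, while $\ip{v_n}{Bv_n}\le\ip{u_n}{Bu_n}-\lambda\|Bu_n\|^2$.
\end{proof}

\section{The convex envelope of a uniquely solvable (QCQP)}\label{sec:env}

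Assumption \ref{U} is in force in this section. After a translation we have $0\in C$. We replace $H$ by the closed linear span of $C$, and the $f_k$ by their restrictions. Assumption \ref{U} is preserved, and now
\begin{equation}\label{eq:span}
0\in C,\qquad\overline{\operatorname{span}}\,C=H.
\end{equation}
Let $g:=J$ on $C$ and $g:=+\infty$ elsewhere, and let $G:=g^{**}\le g$ be its closed convex envelope. The function $g^*=G^*$ is finite, hence continuous.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] For each $z$ there are $\delta>0$ and $c\in\R$ with $G-z\ge\delta\|\cdot\|-c$.
\item[(ii)] $P(z)$ is the only point $p$ such that $z\in\partial G(p)$ and $G(p)=g(p)$.
\item[(iii)] If $z,z'\in\partial G(x)$, then $P(z)=P(z')$.
\item[(iv)] Every $x\in\dom G$ is the limit of points $x_n$ with $\partial G(x_n)\ne\emptyset$ and $G(x_n)\to G(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
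Part (i) holds whenever $g^*\le c$ on the closed ball of radius $\delta$ around $z$. Part (ii) follows from $G\le g$ and $\inf(G-z)=\inf(g-z)$. In (iii), the point $P((z+z')/2)$ minimizes the sum of $G-z$ and $G-z'$. These functions have the common minimizer $x$, so that point minimizes both, and (ii) applies. For (iv), let $x_n$ minimize $G+n\|\cdot-x\|^2$. Then $G(x_n)+n\|x_n-x\|^2\le G(x)$, and $G$ is lower semicontinuous and bounded below.
\end{proof}

The next lemma is a general consequence of uniqueness and does not use the form of the constraints.

\begin{lemma}\label{lem:weak}
For every $x\in\dom G$ there are $x_n\in C$ with $x_n\wto x$ and $J(x_n)\to G(x)$.
\end{lemma}

\begin{proof}
Let $\Pi$ be an orthogonal projection of finite rank, let $\rho>0$, and put $\psi(y):=\rho\|\Pi(y-x)\|^2$. We first show that
\begin{equation}\label{eq:conj}
(g+\psi)^*=(G+\psi)^*.
\end{equation}
Both sides are finite, hence continuous. By Theorem \ref{th:asplund}, it suffices to compare them at a point $z$ for which all minimizing sequences of $G+\psi-z$ converge to a minimizer $y$. Put $z':=z-\nabla\psi(y)\in\partial G(y)$. It is enough to prove that $y=P(z')$, for then $g(y)=G(y)$.

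Let $Z$ be the set of all limits of $\Pi y_n$, where $(y_n)$ is a minimizing sequence of $g-z'$. It is bounded by Lemma \ref{lem:basic}(i) and closed by a diagonal argument. For $v\in\Pi H$, the points $y_n:=P(z'+v/n)\in\partial g^*(z'+v/n)$ are bounded and form a minimizing sequence of $g-z'$. Since $y\in\partial g^*(z')$, monotonicity gives $\ip{v}{y_n}\ge\ip{v}{y}$. Thus $\max_Z\ip{v}{\cdot}\ge\ip{v}{\Pi y}$ for all $v\in\Pi H$, and so $\Pi y$ lies in the convex hull of $Z$.

Consequently there are minimizing sequences $(y_{i,n})_n$ of $g-z'$ and weights $\lambda_i>0$, $i=1,\dots,r$, with $\sum_i\lambda_i=1$ and $\Pi y=\sum_i\lambda_i\lim_n\Pi y_{i,n}$. Write
\[
G+\psi-z=(G-z')+(\psi-\nabla\psi(y)).
\]
The first summand is convex. The second is a continuous function of $\Pi(\cdot)$ and is minimal at $y$. Hence the points $\sum_i\lambda_iy_{i,n_i}$ are minimizing for $G+\psi-z$ as $\min_in_i\to\infty$, and they converge to $y$. Varying one index at a time, we see that each $(y_{i,n})_n$ is a Cauchy sequence. Its limit minimizes $g-z'$, so it equals $P(z')$. Therefore $y=P(z')$, and \eqref{eq:conj} is proved.

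At $z=0$, \eqref{eq:conj} gives $\inf(g+\psi)\le G(x)$. Since $g$ is bounded below and $\rho$ is arbitrary, for all $\Pi$ and $\varepsilon>0$ there is $y\in C$ with $J(y)\le G(x)+\varepsilon$ and $\|\Pi(y-x)\|\le\varepsilon$. Choose $x_n$ in this way, with $\varepsilon=1/n$ and with $\Pi$ the projection onto the span of the $x_i-x$, $i<n$. The sequence $x_n-x$ is bounded by Lemma \ref{lem:basic}(i), and is asymptotically orthogonal to each of its terms. So it is weakly null. Finally, $\liminf J(x_n)\ge G(x)$ because $G$ is weakly lower semicontinuous.
\end{proof}

If $\dim H<\infty$, Lemma \ref{lem:weak} already gives $G=g$. In the rest of this section $\dim H=\infty$, and we use the notation of Subsection \ref{sec:reg}.

\begin{definition}
For $(x,w)\in H\times W$ put $f_k(x,w):=f_k(x)+w(B_k)$. The pair $(x,w)$ is \emph{admissible} if $f_k(x,w)\le0$ for $k=1,\dots,m$, and \emph{optimal} if moreover $f_0(x,w)=G(x)$. Its \emph{active set} is $\{k\ge1\ |\ f_k(x,w)=0\}$. A set $S\subset\{1,\dots,m\}$ is \emph{attained} if it is the set of active constraints at some regular point of $C$.
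\end{definition}

\begin{lemma}\label{lem:pairs}
\begin{enumerate}
\item[(i)] For every $x\in\dom G$ there is an optimal pair $(x,w)$.
\item[(ii)] Let $(x,w)$ be admissible and $x$ regular. Then $G(x)\le f_0(x,w)$, and there is a regular $y\in C$ with $F(y)=F(x)+(0,w)$. In particular, the active set of $(x,w)$ is attained.
\item[(iii)] $\dom G$ contains a regular point.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $x_n$ from Lemma \ref{lem:weak} and pass to a subsequence with $q(x_n-x)\to w$. Then $f_k(x_n)\to f_k(x,w)$ for all $k$.

(ii) Apply Lemma \ref{lem:chart} at $x$, and choose $u_n\in M$ with $u_n\wto0$ and $q(u_n)\to w$. For large $n$ the points
\[
y_n:=\sigma\bigl(F(x)+(0,w-q(u_n))\bigr)+u_n
\]
are regular and satisfy $F(y_n)=F(x)+(0,w)$. By \eqref{eq:shift}, $y_n\in C$ and $J(y_n)=f_0(x,w)$. As $y_n\wto x$, we get $G(x)\le f_0(x,w)$.

(iii) By \eqref{eq:span}, some finite-dimensional subspace spanned by points of $C$ contains a regular point. The convex set $\dom G\supset C$ contains a nonempty relatively open subset of that subspace. Now apply Lemma \ref{lem:sep}(i).
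\end{proof}

For $S\subset\{1,\dots,m\}$, let $\cL_S$ and $\cK_S$ be the linear space and the convex cone generated by the $B_k$, $k\in S$. Both are $\{0\}$ if $S=\emptyset$. Put
\[
\Gamma_S:=(B_0+\cK_S)\cap W^+,\qquad\Gamma_S(w):=\{B\in\Gamma_S\ |\ w(B)=0\}.
\]
These sets are closed and convex. For $\gamma\in\R^m_+$, let $L_\gamma:=J+\sum_{k\ge1}\gamma_kf_k$ be the Lagrangian.

\begin{lemma}\label{lem:kkt}
Let $x$ be regular, and let $(x,w)$ be admissible with active set $S$.
\begin{enumerate}
\item[(i)] Suppose that $\gamma\in\R^m_+$ is supported in $S$ and $B:=B_0+\sum_{k}\gamma_kB_k\in\Gamma_S(w)$. Then $(x,w)$ is optimal and $\nabla L_\gamma(x)\in\partial G(x)\cap(2Bx+E)$.
\item[(ii)] If $(x,w)$ is optimal and $z\in\partial G(x)$, then $z\in2Bx+E$ for some $B\in\Gamma_S(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every pair $(y,w')$ satisfies
\begin{equation}\label{eq:lag}
L_\gamma(y)+w'(B)=f_0(y,w')+\sum_{k\ge1}\gamma_kf_k(y,w').
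\end{equation}
Applied to optimal pairs, this gives $L_\gamma\le G$. Applied to $(x,w)$, it gives $L_\gamma(x)=f_0(x,w)$, which is at least $G(x)$ by Lemma \ref{lem:pairs}(ii). So $L_\gamma$ touches $G$ from below at $x$, and the claims follow.

(ii) By Lemma \ref{lem:pairs}(ii), every admissible pair $(y,w')$ with $y$ near $x$ satisfies
\begin{equation}\label{eq:var}
f_0(y,w')-f_0(x,w)\ge\ip{z}{y-x}.
\end{equation}
Taking $w'=w$, we see that $x$ locally maximizes $\ip{z}{\cdot}$ on the level set $\{F=F(x)\}$. By the Lagrange multiplier rule, $z\in2Bx+E$ for some $B\in\cL$. For $\xi\in\cL^*$, the curve $y_t:=\sigma(F(x)+(0,t\xi))$ then satisfies $\ip{z}{y_t-x}=t\xi(B)+o(t)$.

If $\xi(B_k)\le0$ for all $k\in S$, the pair $(y_t,w)$ is admissible for small $t>0$, and \eqref{eq:var} gives $\xi(B-B_0)\le0$. By the Farkas lemma, $B-B_0\in\cK_S$. Next let $\xi=w-w'$ with $w'\in W$. For small $t>0$ we have $w-t\xi\in W$ and $f_k(y_t,w-t\xi)=f_k(x,w)$ for all $k$. Now \eqref{eq:var} gives $w(B)\le w'(B)$. Since $W$ is a cone, $B\in W^+$ and $w(B)=0$.
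\end{proof}

\begin{lemma}\label{lem:kernel}
Let $S$ be attained. Then $\Gamma_S$ contains no line, and the preimage $B^{-1}(E)$ is finite-dimensional for every $B\in\Gamma_S$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:chart} at a regular $p\in C$ with active set $S$. For small $u\in M\setminus\{0\}$, the points $p_\pm:=\sigma(F(p)-(0,q(u)))\pm u$ are regular and satisfy $F(p_\pm)=F(p)$. So they lie in $C$ and have active set $S$.

Let $B\in\Gamma_S$, with a corresponding $\gamma$, and put $z_\pm:=\nabla L_\gamma(p_\pm)$. Lemma \ref{lem:kkt}(i) with $w=0$ and Lemma \ref{lem:basic}(ii) give $p_\pm=P(z_\pm)$. Since the solutions are unique and $u\perp E$,
\[
0<\ip{z_+-z_-}{p_+-p_-}=8\ip{u}{Bu}.
\]
Thus the form of each $B\in\Gamma_S$ is positive on $M\setminus\{0\}$. As $M\perp E$, it follows that $M\cap B^{-1}(E)=\{0\}$, and $M$ has finite codimension. If $B'$ is the direction of a line in $\Gamma_S$, its form vanishes on $M$. Then $B'M\subset M^\perp$, so $B'\in\cL$ has finite rank, and $B'=0$.
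\end{proof}

\section{Characterization of uniquely solvable (QCQP)}

We keep the setting of Section \ref{sec:env}, with $\dim H=\infty$, and prove that $G=g$. We first compare the values of the two functions and then their domains.

\begin{proposition}\label{prop:main}
$G=J$ on $\dom G$.
\end{proposition}

\begin{proof}
Suppose not. We shall construct a segment on which $G$ is affine, with $P(z)$ at one end, and show that its other end is impossible.

\smallskip
\emph{Step 1: a maximal active set.}
Call $S\subset\{1,\dots,m\}$ \emph{critical} if
\begin{enumerate}
\item[(a)] $B_0+\cK_S$ meets $\inte W^+$, and
\item[(b)] there are $D\in\cK_S$ and $\lambda>0$ with $B_0+D\in W^+$ and $B_0+\lambda D\notin W^+$.
\end{enumerate}
Condition (b) holds if $\Gamma_S(w)\neq\emptyset$ for some $w\in W$ with $w(B_0)\ne0$. Indeed, $B_0+D\in\Gamma_S(w)$ implies $w(B_0+\lambda D)=(1-\lambda)w(B_0)$.

We claim that some attained set is critical. Join a point of $\dom G$ where $G\ne J$ to a regular point of $\dom G$. The function $G$ is continuous on this segment, so by Lemma \ref{lem:sep}(i) the segment contains a regular point where $G\ne J$. By Lemma \ref{lem:basic}(iv) there is a regular $y$ with $G(y)\ne J(y)$ and $\partial G(y)\ne\emptyset$.

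The set of all $w$ for which $(y,w)$ is optimal is nonempty and closed. By Lemma \ref{lem:pairs}(ii), each such $w$ yields a point of $C$ with objective value $G(y)$ and squared norm $\|y\|^2+w(I)$. So this set is bounded, by Lemma \ref{lem:basic}(i). Choose $w$ in it with $w(I)$ maximal, and let $S$ be the active set of $(y,w)$. Then $S$ is attained. It satisfies (b) by Lemma \ref{lem:kkt}(ii), since $w(B_0)=G(y)-J(y)\neq0$.

If (a) failed, separation would give $w'\in W\setminus\{0\}$ with $w'(B_0)\le0$ and $w'(B_k)\le0$ for $k\in S$. For small $\varepsilon>0$, the pair $(y,w+\varepsilon w')$ would be admissible, and hence optimal by Lemma \ref{lem:pairs}(ii). This contradicts the choice of $w$, and the claim follows.

From now on $S$ is an attained critical set with $\dim\cL_S$ maximal. By (b), $\cL_S\ne\{0\}$.

\smallskip
\emph{Step 2: a generic multiplier.}
We find $\bar D\in\cK_S$ and $\bar w\in W$ such that, with $\bar B:=B_0+\bar D$,
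\begin{enumerate}
\item[(M1)] $\bar B\in\Gamma_S(\bar w)$ and $\bar w(B_0)\ne0$;
\item[(M2)] every $w\in W$ with $w(\bar B)=0$ agrees on $\R B_0+\cL_S$ with a multiple of $\bar w$;
\item[(M3)] if $R\subset\{1,\dots,m\}$ and $\bar D\in\cL_R$, then $\cL_R\supset\cL_S$.
\end{enumerate}
Let $\Delta:=\{D\in\cL_S\ |\ B_0+D\in W^+\}$. Interiors and boundaries of $\Delta$ and $\cK_S$ are taken in $\cL_S$. By (a) there is $D^+\in\cK_S$ with $B_0+D^+\in\inte W^+$. Hence $\inte\Delta\cap\inte\cK_S$ is nonempty, and it is dense in $\Delta\cap\cK_S$. Since $\Delta$ is closed, (b) holds for some $D$ in this open set. A positive multiple of that $D$ lies on $\partial\Delta$. No supporting hyperplane there passes through $0$, for it would contain the interior point $D$.

Thus the set $O$ of points of $\partial\Delta\cap\inte\cK_S$ at which no supporting hyperplane of $\Delta$ passes through $0$ is nonempty. It is open in $\partial\Delta$, by compactness of the set of unit normals. A hyperplane containing a nonempty open piece of $\partial\Delta$ supports $\Delta$. So every proper linear subspace of $\cL_S$ meets $O$ in a nowhere dense set. The points of $\partial\Delta$ with a unique supporting hyperplane are dense (apply \cite[Theorem 25.5]{Roc} to a gauge of $\Delta$). Choose such a point $\bar D\in O$ outside all those subspaces $\cL_R\cap\cL_S$ that differ from $\cL_S$. Then (M3) holds.

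As $\bar B\in W^+\setminus\inte W^+$, there is $\bar w\in W\setminus\{0\}$ with $\bar w(\bar B)=0$. Any $w\in W\setminus\{0\}$ with $w(\bar B)=0$ satisfies $w(D-\bar D)\ge0$ for $D\in\Delta$, with strict inequality for $D=D^+$. So $w|_{\cL_S}$ defines the supporting hyperplane at $\bar D$, and $w(B_0)=-w(\bar D)\ne0$. This proves (M1) and (M2).

Call an index $k\ge1$ \emph{inner} if $B_k\in\cL_S$. The maximality of $S$ will be used in the following form:
\begin{equation}\label{eq:max}
\text{if $R$ is attained and $\bar D\in\cK_R$, then all indices in $R$ are inner.}
\end{equation}
To prove this, write
\begin{equation}\label{eq:rep}
\bar D=\sum_{k\in R'}\gamma_kB_k,\qquad R'\subset R,\quad\gamma_k>0.
\end{equation}
By (M3), $\cL_{R'}\supset\cL_S$. Hence $\cK_R$ contains $\bar D+\varepsilon(D^+-\bar D)$ for small $\varepsilon>0$, and $R$ satisfies (a). It satisfies (b) because $\bar B\in\Gamma_R(\bar w)$. So $R$ is critical, and maximality gives $\cL_R=\cL_S$.

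\smallskip
\emph{Step 3: a generic point.}
For each attained $R$ with $\Gamma_R(\bar w)\neq\emptyset$, this closed convex set contains no line by Lemma \ref{lem:kernel}. Fix an extreme point $T_R$ of it. By the same lemma, the space
\[
V:=\sum_RT_R^{-1}(E)
\]
is finite-dimensional. Let $p_0\in C$ be regular with active set $S$, and let $X,M,\sigma$ be given by Lemma \ref{lem:chart} at $p_0$.

Let $\cM$ be the subspace of all $B\in\cL$ such that $BH\subset\bar BH+Y$ for some finite-dimensional subspace $Y$. Fix one finite-dimensional $Y$ that serves for all $B\in\cM$ and contains $\cL(X+V)$. In particular $E\subset Y$. Let $\Pi_Y$ be the orthogonal projection onto $Y$. Apply Theorem \ref{th:douglas} to the elements of a basis of $\cM$ and to the operator $(v,y)\mapsto\bar Bv+y$ on $H\oplus Y$. We obtain $c>0$ such that
\begin{equation}\label{eq:dom}
\|Bv\|\le c\|B\|\,(\|\bar Bv\|+\|\Pi_Yv\|)\qquad\text{for all }B\in\cM,\ v\in H.
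\end{equation}

Let $\cM'$ be a complement of $\cM$ in $\cL$. The nonzero elements of $\cL$ have infinite rank as maps $M\to H/Y$. The nonzero elements of $\cM'$ have infinite rank as maps from $M$ to the algebraic quotient $H/(\bar BH+Y)$. By the two parts of Lemma \ref{lem:sep}, some $u\in M$ is separating for both spaces of maps. We scale $u$ to be small, take a small $\tau>0$, and set
\[
x:=\sigma\bigl(F(p_0)-(0,\tau\bar w+q(u))\bigr)+u.
\]
Then $F(p_0)=F(x)+(0,\tau\bar w)$, and $B(x+v)\in Bu+Y$ for all $B\in\cL$, $v\in V$. Therefore
\begin{enumerate}
\item[(G1)] all points of $x+V$ are regular;
\item[(G2)] $x$ is separating for $\cM'$, viewed as a space of maps $H\to H/(\bar BH+Y)$.
\end{enumerate}

By \eqref{eq:shift}, the pair $(x,\tau\bar w)$ is admissible with active set $S$. By (M1) and Lemma \ref{lem:kkt}(i), it is optimal and there is $z\in\partial G(x)\cap(2\bar Bx+E)$. Put
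\[
p:=P(z),\qquad e:=x-p,\qquad x_t:=p+te,\qquad\ell(t):=J(p)+t\ip{z}{e}.
\]
We have $e\ne0$, because $G(p)=J(p)$ while $G(x)-J(x)=\tau\bar w(B_0)\ne0$. Both $p$ and $x$ minimize $G-z$. So $G(x_t)\ge\ell(t)$ for all $t$, with equality exactly when $z\in\partial G(x_t)$, and in particular on $[0,1]$. Define polynomials of degree at most two by
\[
s(t):=\frac{\ell(t)-J(x_t)}{\bar w(B_0)},\qquad h_k(t):=f_k(x_t)+s(t)\bar w(B_k),\quad k=0,\dots,m.
\]
Then $s(1)=\tau$ and $h_0=\ell$.

\smallskip
\emph{Step 4: the pairs $(x_t,s(t)\bar w)$ are optimal for $t<1$ close to $1$.}
For such $t$ we have $s(t)>0$, and by Lemma \ref{lem:sep}(i) the point $x_t$ is regular and shares property (G2). Choose an optimal pair $(x_t,w_t)$, with active set $R_t$. By Lemma \ref{lem:kkt}(ii) there is $B^t\in\Gamma_{R_t}(w_t)$ with $z\in2B^tx_t+E$, that is,
\begin{equation}\label{eq:Bt}
B^tx_t\in\bar Bx+E.
\end{equation}
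The right-hand side lies in $\bar BH+Y$, which contains the range of every element of $\cM$. So the $\cM'$-component of $B^t$ vanishes, and $B^t\in\cM$. Moreover, \eqref{eq:Bt} gives $(I-\pi)(B^t-\bar B)x_t\to0$ as $t\to1$. Since $x$ is regular, $B^t\to\bar B$.

Let $u_n\wto0$ and $q(u_n)\to w_t$. By Lemma \ref{lem:W}(ii), $B^tu_n\to0$. Applying \eqref{eq:dom} to $B^t-\bar B\in\cM$, we get
\[
\|\bar Bu_n\|\le\|B^tu_n\|+c\|B^t-\bar B\|\,(\|\bar Bu_n\|+\|\Pi_Yu_n\|).
\]
For $t$ close to $1$ this yields $\bar Bu_n\to0$, so $w_t(\bar B)=0$. Also $w_t(B_0)=G(x_t)-J(x_t)=s(t)\bar w(B_0)$. By (M2), $w_t$ and $s(t)\bar w$ agree on $\R B_0+\cL_S$.

There are finitely many cones $\cK_R$ and they are closed. Since $B^t-B_0\in\cK_{R_t}$ tends to $\bar D$, we have $\bar D\in\cK_{R_t}$ for $t$ close to $1$. By \eqref{eq:max}, the indices in $R_t$ are inner. Now let $w$ move along the segment from $w_t$ to $s(t)\bar w$, which lies in $W$. The values $f_k(x_t,w)$ do not change for $k=0$ or for inner $k$. No other constraint can become active: at the first such moment we would have an admissible pair whose active set violates \eqref{eq:max}. Hence $(x_t,s(t)\bar w)$ is optimal, with active set $R_t=\{k\ge1\ |\ h_k(t)=0\}$.

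Nonzero polynomials have finitely many zeros. So on some interval $(1-\delta,1)\subset(0,1)$ all this holds and $R_t$ equals
\[
R:=\{k\ge1\ |\ h_k\equiv0\}.
\]
In particular, $R$ is attained and $\bar B\in\Gamma_R(\bar w)$.

\smallskip
\emph{Step 5: all points $x_t$, $t\in\R$, are regular.}
Take $t$ and $\varepsilon>0$ with $t\pm\varepsilon\in(1-\delta,1)$. By Lemma \ref{lem:kkt}(i) there are
\[
z_\pm\in\partial G(x_{t\pm\varepsilon})\cap(2T_Rx_{t\pm\varepsilon}+E).
\]
Since $G$ is affine on $[p,x]$, we have $z_\pm\in\partial G(x_t)$. Lemma \ref{lem:kkt}(ii) gives $T_\pm\in\Gamma_R(\bar w)$ with
\[
T_\pm x_t\in T_Rx_t\pm\varepsilon T_Re+E.
\]
Adding these relations and using the regularity of $x_t$, we find $T_++T_-=2T_R$. As $T_R$ is an extreme point, $T_\pm=T_R$. Hence $T_Re\in E$, so $e\in V$, and (G1) applies.

\smallskip
\emph{Step 6: the other end of the segment.}
Consider the largest interval containing $(1-\delta,1)$ on which $s\ge0$ and $h_1,\dots,h_m\le0$. It is closed. On it, $(x_t,s(t)\bar w)$ is admissible, so $G(x_t)\le\ell(t)$ by Step 5 and Lemma \ref{lem:pairs}(ii). Thus $z\in\partial G(x_t)$ there, and the interval is bounded by Lemma \ref{lem:basic}(i). Let $t^*\ge1$ be its right endpoint.

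If $s(t^*)=0$, then $x_{t^*}\in C$ and $J(x_{t^*})=\ell(t^*)$. So $x_{t^*}\ne p$ is a second solution of \eqref{QCQP}, which is impossible.

Therefore $s(t^*)>0$, and some $h_j$, $j\ge1$, vanishes at $t^*$ and is positive immediately to the right of $t^*$. It is nonpositive immediately to the left. Since its degree is at most two, $h_j'(t^*)>0$. The active set at $t^*$ contains $R\cup\{j\}$, so $j$ is inner by \eqref{eq:max}. Write $\bar D$ as in \eqref{eq:rep}. By (M3), $B_j=\sum_{k\in R'}\beta_kB_k$ for some $\beta_k\in\R$. For a small $\varepsilon>0$ define $\gamma'\in\R^m_+$ by
\[
\gamma'_j:=\varepsilon,\qquad\gamma'_k:=\gamma_k-\varepsilon\beta_k\ \ (k\in R'),\qquad\gamma'_k:=0\ \text{ otherwise}.
\]
Then $B_0+\sum_k\gamma'_kB_k=\bar B$. By Lemma \ref{lem:kkt}(i), $z':=\nabla L_{\gamma'}(x_{t^*})\in\partial G(x_{t^*})$. Since $\bar w(\bar B)=0$,
\[
L_{\gamma'}(x_t)=h_0(t)+\sum_{k\ge1}\gamma'_kh_k(t)=\ell(t)+\varepsilon h_j(t).
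\]
Differentiating at $t^*$ gives $\ip{z'-z}{e}=\varepsilon h_j'(t^*)>0$.

On the other hand, $P(z')=P(z)=p$ by Lemma \ref{lem:basic}(iii). So $z$ and $z'$ are both subgradients of $G$ at $p$ and at $x_{t^*}$. This forces
\[
\ip{z'}{t^*e}=G(x_{t^*})-G(p)=\ip{z}{t^*e},
\]
a contradiction.
\end{proof}

\begin{proposition}\label{prop:dom}
$\dom G=C$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:main}, $J$ is convex on the convex set $\dom G$. Hence $\ip{v}{A_0v}\ge0$ for $v\in\dom G-\dom G$. The multiples of these vectors are dense by \eqref{eq:span}, so $A_0$ is positive semidefinite and $B_0\in W^+$. An attained set exists by Lemma \ref{lem:pairs}. By Lemma \ref{lem:kernel}, the space $N:=\ker A_0\subset B_0^{-1}(E)$ is finite-dimensional. For every $z$, two minimizers of $G-z$ differ by an element of $N$, because $J$ is affine on the segment between them.

We claim that $G-z$ has no minimizer other than $p:=P(z)$. Suppose that $x\neq p$ is another one. Let $\Pi$ be the orthogonal projection onto $N$, and put $Q:=I-\Pi$ and $\chi(y):=(1+\|\Pi(y-p)\|^2)^{1/2}$. For small $\varepsilon>0$ the function
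\[
\Phi_\varepsilon(y):=G(y)-\ip{z}{y}+\|Q(y-p)\|^2-\varepsilon\chi(y)
\]
is weakly lower semicontinuous, and it is coercive by Lemma \ref{lem:basic}(i). Let $y_\varepsilon$ minimize it. Then
\[
z_\varepsilon:=z-2Q(y_\varepsilon-p)+\varepsilon\nabla\chi(y_\varepsilon)\in\partial G(y_\varepsilon),
\]
so $P(z_\varepsilon)=y_\varepsilon+v$ with $v\in N$. We have
\[
\Phi_\varepsilon(y_\varepsilon+v)-\Phi_\varepsilon(y_\varepsilon)
=-\varepsilon\bigl(\chi(y_\varepsilon+v)-\chi(y_\varepsilon)-\ip{\nabla\chi(y_\varepsilon)}{v}\bigr).
\]
Since $\chi$ is strictly convex along $N$, this forces $v=0$. So $y_\varepsilon\in C$.

The inequality $\Phi_\varepsilon(y_\varepsilon)\le\Phi_\varepsilon(x)$ reads
\[
\bigl[J(y_\varepsilon)-\ip{z}{y_\varepsilon}+g^*(z)\bigr]+\|Q(y_\varepsilon-p)\|^2\le\varepsilon\bigl(\chi(y_\varepsilon)-\chi(x)\bigr),
\]
and both terms on the left are nonnegative. Hence $\chi(y_\varepsilon)\ge\chi(x)>\chi(p)$. By Lemma \ref{lem:basic}(i) the $y_\varepsilon$ stay bounded as $\varepsilon\to0$, so both terms tend to $0$. As $\dim N<\infty$, the $y_\varepsilon$ have a cluster point in norm. It solves \eqref{QCQP} and differs from $p$, which is impossible.

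Thus every point at which $G$ has a subgradient lies in $C$. Since $C$ is closed, Lemma \ref{lem:basic}(iv) gives $\dom G\subset C$. The reverse inclusion follows from $G\le g$.
\end{proof}

We now return to an arbitrary real Hilbert space and drop the standing assumptions.

\begin{theorem}\label{main}
For any continuous quadratic functionals $J,f_1,\dots,f_m$ on $H$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] For every $z\in H$, problem \eqref{QCQP} has exactly one solution.
\item[(ii)] The set $C$ is nonempty and convex, $J$ is strictly convex on $C$, and \eqref{QCQP} is bounded below for every $z\in H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i) and normalize as in \eqref{eq:span}. Then $G=g$, by Lemma \ref{lem:weak} if the span of $C$ is finite-dimensional, and by Propositions \ref{prop:main} and \ref{prop:dom} otherwise. So $C$ is convex and $J$ is convex on $C$. By \eqref{eq:span}, $A_0$ is positive semidefinite. If $J$ were affine on a segment $[x,y]\subset C$ with $x\ne y$, both endpoints would solve \eqref{QCQP} for $z=\nabla J(x)$. This proves (ii).

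Assume (ii). Then $g$ is proper, convex and lower semicontinuous, and $g^*$ is finite. Hence $g^*$ is continuous, and the solution set $\partial g^*(z)$ is nonempty for every $z$. It is a singleton by strict convexity.
\end{proof}

\begin{corollary}\label{cor}
Let $C\subset H$ be defined by finitely many quadratic inequalities and equations.
\begin{enumerate}
\item[(i)] If every point of $H$ has exactly one nearest point in $C$, then $C$ is convex. If moreover only equations occur, then $C$ is an affine subspace.
\item[(ii)] If every point of $H$ has exactly one farthest point in $C$, then $C$ is a singleton.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $J=\|\cdot\|^2$ and with $J=-\|\cdot\|^2$. In (i), a quadratic functional that vanishes on a segment vanishes on the line through it. In (ii), $-\|\cdot\|^2$ is not convex on any nontrivial segment.
\end{proof}

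The following examples show that both existence and uniqueness are needed.

\begin{example}\label{ex:unique}
Let $H=\ell^2$, let $A$ be diagonal with entries $n/(n+1)$, $n\ge1$, and let $C=\{x\ |\ \ip{x}{Ax}\ge1\}$. This set is not convex and not weakly closed. The origin is at distance $1$ from $C$ and has no nearest point.

Nevertheless, no point has two nearest points. Let $p$ be nearest to $z\notin C$. The first and second order necessary conditions give $\gamma\ge0$ such that $(I-\gamma A)p=z$ and the form of $I-\gamma A$ is nonnegative on $(Ap)^\perp$. The latter forces $\gamma\le1$. Then the Lagrangian $\|x-z\|^2+\gamma(1-\ip{x}{Ax})$ is strictly convex and is minimized at $p$. So $p$ is the only nearest point.\qed
\end{example}

\begin{example}
For $C=\{x\ |\ \|x\|^2\ge1\}$, every point has a nearest point, and it is unique except at the origin. So uniqueness cannot be waived even for a single $z$.\qed
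\end{example}

\begin{remark}\label{rem:countable}
A closed subset of $\ell^2$ is the complement of a countable union of open balls. It is therefore defined by countably many constraints $r_k^2-\|x-a_k\|^2\le0$, of the scalar type studied in \cite{BB}. By the construction in \cite{NC}, Corollary \ref{cor}(i) thus fails for countably many constraints. Nothing else in this paper depends on \cite{NC}.\qed
\end{remark}

\section{Conclusions}

By Theorem \ref{main}, a QCQP problem in a Hilbert space that is uniquely solvable for every linear term of its objective is a convex problem. In particular, a nonconvex Chebyshev set cannot be described by a finite system of quadratic inequalities. The proof uses the degree of the data twice: weakly null perturbations shift the values of the functionals by elements of a fixed convex cone, and a constraint can change sign along a line only at a simple zero. We do not know whether the theorem extends to finitely many polynomial constraints of higher degree, or to finite unions of QCQP feasible sets.

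\end{document}
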